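# A direct proof of posterior consistency for positive false discovery rates under Dirichlet mixtures of beta densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The positive false discovery rate (pFDR) can be estimated by giving the density of non-null p-values a Dirichlet mixture of beta prior. The main theorem of Ghosal, Roy and Tang (2008) states that the resulting posterior is consistent whenever the true density is an $L_1$-limit of beta mixtures. We give a short elementary proof. After conditioning, the model is a finite mixture with unknown weights, and any density far from the truth has exponentially smaller likelihood than a suitable midpoint. The proof needs no tests, Kullback–Leibler neighborhoods or weak topologies, and it gives exponential concentration in $L_1$. It also closes a gap in the original argument, whose Kullback–Leibler condition can fail under the hypotheses of the theorem.

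## 1. Introduction

Suppose that a large number $m$ of hypotheses are tested, each being rejected when its p-value is at most $\gamma$. Benjamini and Hochberg [2] measured the error of such a procedure by the expected proportion of rejections that are false. Conditioning on at least one rejection gives the pFDR of Storey [12]. If each null hypothesis is true with probability $\pi$, and the p-values have marginal distribution function $F$, then the pFDR equals $\pi\gamma/F(\gamma)$.

Tang et al. [13] estimated this function by modeling the non-null p-values with a Dirichlet mixture of decreasing beta densities. Ghosal et al. [7, Theorem 2] stated that the posterior is consistent on the whole $L_1$-closure of the model. Their argument passes from the weak support of the Dirichlet process to $L_1$-support, and from there to Kullback–Leibler support by an inequality of Wong and Shen [17]. It then applies the theorems of Schwartz [11] and Pólya, and recovers $\pi$ through a homeomorphism. The passage to Kullback–Leibler support needs an integrability condition that the theorem does not assume; see Remarks 1 and 2 below.

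We know of no other proof of the theorem. Wang and Ghosal [16] obtained rates for the null proportion under a related prior, for bounded $k$-monotone true densities. Salomond [10] studied bounded monotone densities, and used truncation to handle a failure of the Kullback–Leibler condition caused by mismatched supports.

In this paper, we prove the theorem under its original hypotheses by combining two likelihood inequalities. The outside facts needed are the Glivenko–Cantelli theorem, Scheffé's lemma and an elementary independence property of the Dirichlet process.

Both inequalities have precedents. The first says that the average likelihood of a finite mixture is nearly its maximum. This is the principle behind the universal portfolios of Cover [4], and we adapt the argument of Blum and Kalai [3]. The second compares a density with a midpoint, a device from the study of maximum likelihood in convex models by Pfanzagl [9] and van de Geer [14]. Uniform likelihood bounds were used for posterior consistency, under Kullback–Leibler support, by Walker and Hjort [15] and by Bariletto and Walker [1]. Partitioning the parameter space of a mixture is standard [8], and the independence property that we use also underlies the tail-free consistency theorem of Freedman [6]. Our contribution is to combine these ideas conditionally, so that the likelihood of the true density never enters.

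## 2. Mixture model framework

### *2.1. Basic setup*

Fix $\eta>0$ and put $\Theta=(0,1]\times[1+\eta,\infty)$. For $\theta=(a,b)\in\Theta$ and a probability measure $G$ on $\Theta$, write

$$k_\theta(x)=\frac{x^{a-1}(1-x)^{b-1}}{B(a,b)},\qquad h_G(x)=\int k_\theta(x)\,dG(\theta),\qquad 0<x<1 .$$

These densities are positive and decreasing (monotonicity is always meant in the weak sense). Let $\mathcal H$ be the $L_1$-closure of the set of all $h_G$. Distribution functions are denoted by the corresponding capital letters.

The p-value density is modeled as $f=\pi+(1-\pi)h_G$. Under the prior, $\pi$ and $G$ are independent, the law of $\pi$ has support $[0,1]$, and $G$ is a Dirichlet process (Ferguson [5]) with precision $\tau>0$ and a center measure $G_0$ of full support in $\Theta$.

The observations $X_1,X_2,\ldots$ are i.i.d. from the law $P_0$ with density

$$f_0=\pi_0+(1-\pi_0)h_0,\qquad 0<\pi_0<1,\quad h_0\in\mathcal H .$$

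Write $L_m(f)=\prod_{i=1}^m f(X_i)$, and let $\mathrm E$ denote prior expectation with the data held fixed. The posterior is

$$\Pr(A\mid X_1,\ldots,X_m)=\frac{\mathrm E[1_A\,L_m(f)]}{\mathrm E[L_m(f)]}.$$

The denominator is positive and finite, because $0<f(x)\le 1/x$.

### *2.2. Continuity of the null proportion and the pFDR*

Storey's ratio $(1-F(\lambda))/(1-\lambda)$ and a tail bound noted in [7] reduce the problem to estimating $F$.

**Proposition 1.** *Let $f=\pi+(1-\pi)h$ with $\pi\in[0,1]$ and $h\in\mathcal H$, and put $\Delta=\sup_x|F(x)-F_0(x)|\le\|f-f_0\|_1$. For all $y,\gamma\in(0,1]$,*

$$|\pi-\pi_0|\le y^\eta+\frac{\Delta}{y},\qquad \left|\frac{\pi\gamma}{F(\gamma)}-\frac{\pi_0\gamma}{F_0(\gamma)}\right|\le|\pi-\pi_0|+\frac{\Delta}{\gamma}.$$

*Proof.* Since $a\le1$, we have $(1-yt)^{a-1}\le(1-t)^{a-1}$ for $0<t<1$. Hence

$$\int_{1-y}^1k_\theta=\frac{y^b}{B(a,b)}\int_0^1(1-yt)^{a-1}t^{b-1}\,dt\le y^b\le y^{1+\eta}.$$

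Also $\int_0^\gamma k_\theta\ge\gamma$, as $k_\theta$ is decreasing. Both bounds pass to mixtures and to $L_1$-limits.

The first bound gives $\pi\le(1-F(1-y))/y\le\pi+y^\eta$, and likewise for $\pi_0$ and $F_0$. Subtracting proves the first claim. The second bound gives $F(\gamma)\ge\gamma$ and $F_0(\gamma)\ge\gamma$, from which the second claim follows. □

### *2.3. Mixtures of beta densities*

Up to a small error, only the masses that a mixing distribution gives to finitely many cells matter.

**Proposition 2.** *For each $\delta>0$ there are a partition of $\Theta$ into Borel sets $U_1,\ldots,U_N$ with nonempty interiors and a probability vector $(w_1,\ldots,w_N)$ such that*

$$\Big\|\sum_{j=1}^N w_jh_{G_j}-h_0\Big\|_1\le\delta$$

*for every choice of probability measures $G_j$ on $U_j$.*

*Proof.* Choose $Q$ with $\|h_Q-h_0\|_1\le\delta/4$, and a nondegenerate compact rectangle $K\subset\Theta$ with $Q(\Theta\setminus K)\le\delta/4$. By Scheffé's lemma, $\theta\mapsto k_\theta$ is continuous into $L_1$, hence uniformly continuous on $K$. Cut $K$ into nondegenerate rectangles $U_1,\ldots,U_{N-1}$, within each of which $\|k_\theta-k_{\theta'}\|_1\le\delta/4$. Put $U_N=\Theta\setminus K$ and $w_j=Q(U_j)$. Then

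$$\Big\|\sum_jw_jh_{G_j}-h_Q\Big\|_1\le\sum_j\int_{U_j}\!\int_{U_j}\|k_{\theta'}-k_\theta\|_1\,dG_j(\theta')\,dQ(\theta)\le\frac\delta4+2\cdot\frac\delta4 .\qquad\square$$

### *2.4. The Dirichlet mixture prior as a finite mixture*

For such a partition, put $W_j=G(U_j)$ and $G_j=G(\,\cdot\cap U_j)/W_j$. We use the following standard property of the Dirichlet process [8, Section 4.1]: *the vector $W$ is Dirichlet with parameters $\tau G_0(U_j)>0$, and is independent of $(G_1,\ldots,G_N)$.* To see this, represent $G$ on any finer finite partition by normalized independent gamma variables. Within each $U_j$, the sum of these variables is independent of their proportions.

Let $S$ be the simplex of probability vectors $p=(p_0,\ldots,p_N)$. The model density can now be written as

$$(2.1)\qquad f=g_p:=p_0+\sum_{j=1}^Np_jh_{G_j},\qquad p=\big(\pi,(1-\pi)W_1,\ldots,(1-\pi)W_N\big).$$

The vector $p$ is independent of $(G_1,\ldots,G_N)$. Its law $\nu$ has support $S$, because $(\pi,W)$ has full support and is mapped continuously onto $S$.

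**Proposition 3.** *For each $\delta>0$ there is $c>0$, depending only on $\nu$ and $\delta$, such that for all $G_1,\ldots,G_N$, all samples and all $q\in S$,*

$$\int_S L_m(g_r)\,d\nu(r)\ge c\,e^{-\delta m}L_m(g_q).$$

*Proof.* The set $A_q=\{r\in S: r_j>e^{-\delta}q_j\text{ for all }j\}$ is nonempty and open in $S$, so $\nu(A_q)>0$. By Fatou's lemma, $q\mapsto\nu(A_q)$ is lower semicontinuous. It therefore has a positive minimum $c$ on the compact set $S$. For $r\in A_q$ we have $g_r\ge e^{-\delta}g_q$ pointwise, and integrating $L_m(g_r)$ over $A_q$ gives the claim. □

## 3. Asymptotic behavior of the posterior

Let $P_m$ be the empirical distribution, and put $D_m=\sup_I|P_m(I)-P_0(I)|$, where $I$ ranges over all intervals. By the Glivenko–Cantelli theorem, $D_m\to0$ almost surely. Fix any data sequence in $(0,1)$ for which this holds. The rest of the proof uses no other property of the data.

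**Proposition 4.** *Let $0<\epsilon\le1$ and $\delta=\epsilon^2/28$. There is $m_0$ such that*

$$L_m(f)\le e^{-2\delta m}\,L_m\Big(\frac{f+g}{2}\Big)$$

*for all $m\ge m_0$ and all decreasing densities $f,g$ satisfying $\|f-f_0\|_1\ge\epsilon$, $\|g-f_0\|_1\le\delta$ and $g\ge\pi_0$.*

*Proof.* Choose $M\ge1$ with $\|f_0-\min(f_0,M)\|_1\le\delta$, and put

$$u=\min(g,M),\qquad \varphi=\frac{f-u}{f+u}=1-\frac{2u}{f+u}.$$

Then $\|u-f_0\|_1\le2\delta$ and $|\varphi|\le1$. Since $2f/(f+g)\le1+\varphi\le e^{\varphi}$, it suffices to show that $\int\varphi\,dP_m\le-2\delta$.

Write $f_0=\frac12(f+u)-\frac12(f-u)+(f_0-u)$. This gives

$$\int\varphi\,dP_0=\frac12\int(f-u)-\frac12\int\frac{(f-u)^2}{f+u}+\int\varphi\,(f_0-u).$$

The first term equals $\frac12\int(f_0-u)\le\delta$, and the last is at most $2\delta$. By the Cauchy–Schwarz inequality and $\int(f+u)\le2$, the middle term is at most $-\frac14\|f-u\|_1^2$. Thus

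$$(3.1)\qquad\int\varphi\,dP_0\le3\delta-\frac{(\epsilon-2\delta)^2}{4}\le4\delta-\frac{\epsilon^2}{4}=-3\delta .$$

Next, $u\le M$ is decreasing and $v=1/(f+u)\le1/\pi_0$ is increasing. So every set $\{u>s,\ v>t\}$ is an interval, and

$$\varphi=1-2uv=1-2\int_0^M\!\!\int_0^{1/\pi_0}1\{u>s,\ v>t\}\,dt\,ds .$$

Hence $|\int\varphi\,d(P_m-P_0)|\le2MD_m/\pi_0$. This is at most $\delta$ from some $m_0$ on, where $m_0$ does not depend on $f$ or $g$. Together with (3.1), this proves the claim. □

The following result contains Theorem 2 of [7]. The further membership conditions placed on $h_0$ there are not needed.

**Theorem 1** (Consistency of the pFDR). *In the setting of Section 2.1, almost surely, for every $0<\epsilon\le1$,*

$$(3.2)\qquad\Pr(\|f-f_0\|_1\ge\epsilon\mid X_1,\ldots,X_m)=O\big(e^{-m\epsilon^2/28}\big).$$

*Consequently, almost surely, for every $\epsilon>0$ and $\gamma_0\in(0,1]$,*

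$$\Pr\left(|\pi-\pi_0|<\epsilon,\ \sup_{\gamma_0\le\gamma\le1}\left|\frac{\pi\gamma}{F(\gamma)}-\frac{\pi_0\gamma}{F_0(\gamma)}\right|<\epsilon\ \middle|\ X_1,\ldots,X_m\right)\to1,$$

*and the posterior mean of $\pi$ converges to $\pi_0$.*

*Proof.* Put $\delta=\epsilon^2/28$. Take the partition and the vector $w$ from Proposition 2, the constant $c$ from Proposition 3, and $m\ge m_0$ as in Proposition 4. Set

$$p^*=\big(\pi_0,(1-\pi_0)w_1,\ldots,(1-\pi_0)w_N\big).$$

Fix any $G_1,\ldots,G_N$. Every $g_p$ in (2.1) is a decreasing density. Moreover $g_{p^*}\ge\pi_0$, and $\|g_{p^*}-f_0\|_1\le\delta$ by Proposition 2. So whenever $\|g_p-f_0\|_1\ge\epsilon$, Propositions 4 and 3 give

$$L_m(g_p)\ \le\ e^{-2\delta m}L_m\big(g_{(p+p^*)/2}\big)\ \le\ c^{-1}e^{-\delta m}\int_SL_m(g_r)\,d\nu(r).$$

Integrate over these $p$ with respect to $\nu$, and then over the prior law of $(G_1,\ldots,G_N)$. By independence, the result is

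$$\mathrm E\big[1\{\|f-f_0\|_1\ge\epsilon\}\,L_m(f)\big]\le c^{-1}e^{-\delta m}\,\mathrm E[L_m(f)],$$

which is (3.2).

The second assertion follows from (3.2) and Proposition 1, on choosing first $y$ and then $\|f-f_0\|_1$ small. The posterior mean of $\pi$ converges because $\pi$ is bounded. □

The proof is now complete. The remarks below explain why the route through Schwartz's theorem does not reach the full statement. Write $\mathrm{KL}(f_0,f)=\int f_0\log(f_0/f)$. That theorem gives weak consistency provided that $\{\mathrm{KL}(f_0,f)<\epsilon\}$ has positive prior probability for every $\epsilon>0$.

**Remark 1.** For each prior in Section 2.1, there is a beta mixture $h_0$ for which $\mathrm{KL}(f_0,f)=\infty$ with prior probability one.

Indeed, choose $x_n\in(0,1)$ with $\mathrm E F(x_n)\le2^{-n}\exp(-4^n)$. By Markov's inequality and the Borel–Cantelli lemma, almost every $F$ satisfies $F(x_n)\le\exp(-4^n)$ for all large $n$. Put $h_0=\sum_{n\ge1}2^{-n}k_{(x_n/2,\,2+\eta)}$. The $n$th kernel has mean at most $x_n/2$, so $F_0(x_n)\ge(1-\pi_0)2^{-n-1}$. Jensen's inequality on $(0,x_n]$ and on its complement gives, for large $n$,

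$$\mathrm{KL}(f_0,f)\ge F_0(x_n)\log\frac1{F(x_n)}-\log2\ge(1-\pi_0)2^{n-1}-\log2\to\infty .$$

Theorem 1 nevertheless applies to this $h_0$.

**Remark 2.** The auxiliary Theorem 1 of [7] asserts consistency for $F$ under any prior having $h_0$ in its $L_1$-support. Its proof checks that $f_0/f$ is Lebesgue integrable, whereas the Wong–Shen inequality requires a moment of $f_0/f$ under $P_0$. The assertion is false in that generality, as the following example shows.

Let $\pi_0=1/2$, give $\pi$ the uniform prior, and put

$$h_0(x)=\frac1{x\log^2(e/x)},\qquad h_*(x)=\frac{h_0(x)+h_0(1-x)}2 .$$

Here $f_0\ge1/2$ and $\int f_0\log f_0=\infty$, so $m^{-1}\log L_m(f_0)\to\infty$ almost surely. Choose $m_1<m_2<\cdots$ such that $L_{m_n}(f_0)\ge(4n)^{m_n}$ with probability at least $1-2^{-n}$. Take densities $h_n\le n$, $n\ge1$, converging to $h_0$ in $L_1$. Give $h_n$ prior mass $2^{-n-1}n^{-m_n}$, and give the remaining mass, at least $1/2$, to $h_*$. Then $h_0$ lies in the $L_1$-support.

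At sample size $m_n$, the densities $h_j$, $j\ge1$, contribute at most $\sum_j2^{-j-1}j^{m_n-m_j}\le n^{m_n}$ to the marginal likelihood. For $\pi\in[1/4,1/2]$ we have $\pi+(1-\pi)h_*\ge f_0/2$. So almost surely $h_*$ contributes at least $(2n)^{m_n}/8$ for all large $n$, and its posterior probability tends to one along $(m_n)$. But $h_*$ gives $F(1/2)=1/2$ for every $\pi$, while $F_0(1/2)>1/2$.

**Remark 3.** That auxiliary theorem becomes true if $\int h_0\log_+h_0<\infty$. For $\pi\ge\pi_0/2$, the function $f_0\log_+(f_0/f)$ is then dominated by the integrable function $f_0\log_+(2f_0/\pi_0)$. Hence $\mathrm{KL}(f_0,f)\to0$ as $\pi\to\pi_0$ and $\|h-h_0\|_1\to0$. Schwartz's theorem applies, and weak convergence to the continuous $F_0$ is uniform. The extension to arbitrary hyperpriors mentioned in Remark 3 of [7] rests on the auxiliary theorem, and we make no claim about it without this entropy condition.

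## 4. Conclusion

Given its normalized restrictions to finitely many cells, a Dirichlet mixture of beta densities is a finite mixture whose weights have a fixed prior of full support. This finite mixture model always contains a good approximation to the true density. Moving a distant density halfway toward that approximation gains a factor $e^{2\delta m}$ in likelihood, while averaging over the weights loses at most a constant times $e^{\delta m}$. These two bounds give posterior consistency for the p-value density, the null proportion and the pFDR on the whole $L_1$-closure of the model, with no moment or entropy assumption.
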